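# Rate-Optimal Counterfactual Prediction Intervals from Monotone Synthetic Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal intervals that use only a unit's covariates are limited in width by the spread of the outcome given those covariates. A generator of synthetic counterfactual labels that also reads the factual outcome can be far more accurate. Its error, however, involves both potential outcomes and is not identifiable. We show that one can nevertheless compete with the best of $K\ge2$ such generators. We assume a counterfactual outcome in $[0,1]$, strong ignorability, a known propensity score bounded away from zero, and generators that are nondecreasing in the factual outcome. No smoothness or dimension condition is needed.

Suppose that, for given $\eta$ and $\beta$, some unknown generator is within $\eta$ of the counterfactual with probability $1-\beta$. From an effective sample of $n$ units per arm, we construct randomized intervals with finite-sample coverage $1-\alpha$ and mean width at most
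$$4\eta+O\Big(\beta/\alpha+\sqrt{\log K/(n\alpha)}\Big).$$
In randomized trials with $\alpha\le1/16$ and $K\ge\alpha^{-2}$, this width, capped at one, is minimax up to constants, even with unlimited controls. The constant 4 is optimal as $\alpha,\eta\to0$. The assumption on $(\eta,\beta)$ can be replaced by a sample of units with both outcomes observed, whose size does not depend on $K$. With neither input, we still obtain a label whose mean absolute error is at most twice that of the best generator, plus $O(\sqrt{\log K/n})$. The factor two is optimal.

## 1 Introduction

### 1.1 Context and Motivation

A patient with covariates $X$ received standard care and had outcome $Y(0)$. The clinician now asks for the outcome $Y(1)$ that a new therapy would have produced. *Conformal counterfactual inference* (CCI) answers with an interval of guaranteed marginal coverage [1]. Farzaneh, Zecchin and Simeone [2] proposed *synthetic data-powered CCI* (SP-CCI), which aims to narrow this interval by attaching generated labels to the many control units.

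Both guarantees concern intervals that depend on the test unit through $X$ alone. If $Y(1)$ is uniform on $[0,1]$ given $X$, every such interval with coverage $1-\alpha$ has mean width at least $1-\alpha$, however many labels are available.

Structural causal models offer more. They infer the patient's noise from $Y(0)$, a step called *abduction*, and reuse that noise under treatment [3]. The result is a label $g(X,Y(0))$ that may be very close to $Y(1)$. Reference [2] fits such a model, notes that it cannot serve as the SP-CCI generator, and lists treatment-dependent generators as future work.

The difficulty is that the residual $Y(1)-g(X,Y(0))$ is observed for no unit. It can be used neither as a conformal score nor as a validation loss. This paper asks whether one can still obtain intervals almost as good as those around the best generator in a large library. For monotone generators we show that one can, and we determine the price.

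**Scope:** As in [2], the test unit is untreated and the target is $Y(1)$. Our basic inequality holds for every joint law of the potential outcomes, and it is relative to the best generator. Turning it into absolute coverage requires some information about that joint law, and Sec. 3 shows that this is unavoidable. We use either a bound on the error of the best generator or a few units with both outcomes observed.

**Coverage guarantee:** The basic inequality holds both on average over the calibration data, as for CCI, and with probability $1-\delta$, as for SP-CCI.

### 1.2 Further Related Work and Main Contributions

The closest work estimates or selects the monotone transport map between the two arms under density or curvature conditions [4, 5]. That map equals the counterfactual only under exact rank preservation. Our target is the counterfactual itself. The methods draw on hypothesis selection [6, 7, 8] and exploration by optimization [9]. Appendix A gives details.

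The contributions are as follows.

- **Methodology:** We introduce *abduction-powered counterfactual inference* (APCI), which aggregates monotone generators using data with one outcome per unit.
- **Theory:** We bound the miscoverage of APCI by the unidentifiable miscoverage of the best generator (Theorem 4.1). We obtain a factor-two inequality for labels (Theorem 4.4). For bounded counterfactual losses on finite alphabets, we characterize the attainable factors (Theorem 4.5).
- **Optimality:** For $\alpha\le1/16$ and $K\ge\alpha^{-2}$, we prove lower bounds that match each term of the width (Theorem 5.1).

## 2 Problem Definition

Units $(X,T,Y(0),Y(1))$ are i.i.d., with $X$ in an arbitrary measurable space, $Y(0)\in\mathbb R$ and $Y(1)\in[0,1]$. We observe $(X,T,Y(T))$. We assume strong ignorability, $(Y(0),Y(1))\perp T\mid X$. The propensity score $e(x)=\Pr(T=1\mid X=x)$ is known and satisfies $0<e_{\min}\le e(x)<1$. Let $P$ be the law of $(X,Y(0),Y(1))$ given $T=0$. The test unit is an independent draw from $P$.

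We remove the covariate shift by rejection sampling, as in [10]. Keep each treated unit with probability
$$\frac{1-e(X)}{e(X)}\cdot\frac{e_{\min}}{1-e_{\min}}.$$
By Bayes' rule and ignorability, the kept pairs $(X,Y(1))$ have their law under $P$. Let $n\ge1$ be the smaller of the number of kept units and the number of controls, and condition on $n$ throughout. The calibration data are then
$$\mathcal D=\{(X_i,Y_i(0))\}_{i=1}^n\cup\{(X_i',Y_i'(1))\}_{i=1}^n,$$
taken from $2n$ independent units with law $P$. If the propensity is constant and controls are the majority, $n$ is the number of treated units.

A *library* consists of measurable generators $g_1,\dots,g_K:\mathcal X\times\mathbb R\to[0,1]$, fixed independently of $\mathcal D$, such that
$$y\mapsto g_k(x,y)\ \text{ is nondecreasing for all } x \text{ and } k. \tag{1}$$
Condition (1) concerns the generators and places no restriction on $P$. It holds for abduction in any model whose outcome mechanism is an increasing bijection of a scalar noise variable. It also holds for generators that ignore $Y(0)$, such as those of SP-CCI. Random seeds can be appended to $X$.

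The miscoverage of generator $k$ at tolerance $\eta$ is
$$\beta_k(\eta)=P\big(|Y(1)-g_k(X,Y(0))|>\eta\big).$$
We seek a short, possibly randomized, interval $\Gamma=\Gamma(X,Y(0))$ with
$$\Pr(Y(1)\in\Gamma)\ge1-\alpha. \tag{2}$$
We write $|\Gamma|$ for its width, and $\mu(a)$ for the mean of a function $a$ under a distribution $\mu$.

## 3 Background: Calibration and the Factual Outcome

CCI and SP-CCI widen a pre-trained interval until an estimate of its miscoverage is small enough. This works because their miscoverage depends only on the law of $(X,Y(1))$, which is identified. In contrast, $\beta_k(\eta)$ depends on the coupling of $Y(0)$ and $Y(1)$.

With no information on that coupling, the factual outcome cannot help. Suppose a procedure satisfies (2) for all $P$. Replace $P$ by the law with the same marginals of $(X,Y(0))$ and $(X,Y(1))$ under which the outcomes are independent given $X$. The law of the data and the mean width do not change, but $Y(0)$ now serves only as randomization. The mean width is therefore at least that of the best randomized interval based on $X$.

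We will use the following assumption, which does not name a generator:
$$\min_k\beta_k(\eta)\le\beta. \tag{3}$$
The case $\eta=\beta=0$ says that the library contains the true counterfactual map. A positive $\eta$ allows noise that is not shared between the arms. A positive $\beta$ allows a fraction of units to behave arbitrarily.

## 4 Efficient Inference with Abductive Synthetic Labels

### 4.1 Discretizing the Synthetic Labels

Fix an integer $N$. Round $Y(1)$ and each $g_k$ to the nearest point of $\mathcal Y_1=\{0,1/N,\dots,1\}$, breaking ties downward, to obtain $\bar Y(1)$ and $\bar g_k$. Define
$$S(x,y)=\sum_k\bar g_k(x,y),\qquad \tilde g_k(x,s)=\max\{\bar g_k(x,y):S(x,y)\le s\},$$
with $\max\emptyset=0$. The function $S$ takes values in $\mathcal Y_0=\{0,1/N,\dots,K\}$. The function $\tilde g_k$ is nondecreasing in $s$, and it is universally measurable by the projection theorem.

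By (1), $S(x,y')\le S(x,y)$ implies $\bar g_k(x,y')\le\bar g_k(x,y)$ for every $k$. Hence $\tilde g_k(x,S(x,y))=\bar g_k(x,y)$. We may thus work with the finite-valued outcomes
$$Y_0=S(X,Y(0)),\qquad Y_1=\bar Y(1),$$
and with the monotone generators $\tilde g_k$.

### 4.2 Constructing the Estimation Sets

The expectation of a function of $(X,Y_0)$ plus a function of $(X,Y_1)$ is the same under every coupling. APCI bounds each unobservable objective by such a sum, and uses the two summands as bets on the next control unit and the next treated unit.

Let $\mathcal A$ be a finite set of actions. A *rule* $h$ assigns to each $y_0\in\mathcal Y_0$ a distribution on $\mathcal A$. Consider bounded measurable objectives $f_j(x,z,y_0,y_1)$, for $j=1,\dots,J$ and $z\in\mathcal A$. Write $f_j(x,h,y_0,y_1)$ for the average over $z\sim h(y_0)$, and put $\kappa(t)=t-4t^2$.

Let $\mathcal C(x)$ be the set of tuples $(h,(a_j,b_j)_{j\le J})$ with $a_j:\mathcal Y_0\to[-\frac14,\frac14]$ and $b_j:\mathcal Y_1\to[-\frac14,\frac14]$ such that
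$$f_j(x,h,y_0,y_1)\le\kappa(a_j(y_0))+\kappa(b_j(y_1))\quad\text{for all } j,y_0,y_1. \tag{4}$$
This set is compact and convex. Starting from $\lambda_{1j}=1/J$, repeat Steps 1 and 2 for $i=1,\dots,n$.

**1. Balance the bets.** For each $x$, let $(h_i^x,(a_{ij}^x,b_{ij}^x)_j)$ be the element of least Euclidean norm in $\mathcal C(x)$ that satisfies
$$\sum_j\lambda_{ij}a_j(y_0)\le0\quad\text{and}\quad\sum_j\lambda_{ij}b_j(y_1)\le0\quad\text{for all } y_0,y_1. \tag{5}$$

**2. Update the weights.** Set
$$\lambda_{i+1,j}=\lambda_{ij}(1+Z_{ij}),\qquad Z_{ij}=a_{ij}^{X_i}(Y_{0,i})+b_{ij}^{X_i'}(Y_{1,i}').$$

**3. Predict.** For the test unit, draw an action from $\hat h^X(Y_0)$, where $\hat h^x=\frac1n\sum_ih_i^x$.

For intervals, fix a *rank margin* $\gamma\in(0,1]$ and a finite nonempty set $H\subset[0,1]$ of tolerances. Take $N=\lceil10/\gamma\rceil$, and let the actions be the pairs $v_-\le v_+$ in $\mathcal Y_1$. With $\eta'=\eta+1/N$, the $J=K|H|+1$ objectives are
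$$f_{k,\eta}=\frac{\gamma^2}{32}\Big(\mathbf 1\{y_1\notin[v_--2\eta',v_++2\eta']\}-\frac2\gamma\mathbf 1\{|y_1-\tilde g_k(x,y_0)|>\eta'\}\Big), \tag{6}$$
$$f_{\rm width}=\frac\gamma8\Big(v_+-v_--\frac{5\gamma}2\Big). \tag{7}$$
From the action drawn in Step 3, APCI sets $\hat v_\pm=v_\pm\pm5/(2N)$ and returns
$$\Gamma_\eta=[\hat v_--2\eta,\ \hat v_++2\eta].$$

Appendix B shows that Step 1 is always feasible. It is a convex program of size polynomial in $K$, $|H|$ and $1/\gamma$. It needs to be solved only twice per round, and once per test unit for a uniformly drawn round $i$.

### 4.3 Theoretical Guarantees

The assumptions of Sec. 2 are in force. Fix $\delta\in(0,1)$ and let
$$\Lambda=\log\big((K|H|+1)^2/\delta\big).$$

**Theorem 4.1 (Coverage relative to the best generator).** *For every $P$, with probability at least $1-\delta$ over $\mathcal D$,*
$$\Pr(Y(1)\notin\Gamma_\eta\mid\mathcal D)\le\frac2\gamma\min_k\beta_k(\eta)+\frac{32\Lambda}{n\gamma^2}\quad\text{for all }\eta\in H, \tag{8}$$
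$$\mathbb E[\hat v_+-\hat v_-\mid\mathcal D]\le3\gamma+\frac{8\Lambda}{n\gamma}. \tag{9}$$
*Both bounds also hold on average over $\mathcal D$.*

The theorem does not require the conditional outcome distributions to be estimable, and the covariate space plays no role in the bounds. Choosing $\gamma$ gives the main result on width.

**Corollary 4.2 (Valid intervals).** *Assume (3). Take $H=\{\eta\}$ and*
$$\gamma=\max\big\{4\beta/\alpha,\ 8\sqrt{\Lambda/(n\alpha)}\big\}, \tag{10}$$
*using $[\hat v_-,\hat v_+]=[0,1]$ if $\gamma>1$. Then $\Gamma_\eta$ has coverage at least $1-\alpha$ and mean width at most*
$$4\eta+\frac{13\beta}{\alpha}+25\sqrt{\frac{\Lambda}{n\alpha}}.$$
*This holds conditionally on $\mathcal D$ with probability at least $1-\delta$, and also on average over $\mathcal D$.*

An infinite class of monotone generators can be handled by taking a sup-norm $\zeta$-net and replacing $\eta$ by $\eta+\zeta$. For example, suppose the class is Lipschitz in sup norm in a bounded $p$-dimensional parameter and contains the true map. For fixed $\delta$, the mean width is then $O(\sqrt{p\log n/(n\alpha)})$, whatever the law of $(X,Y(0))$.

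The randomization can also be removed. Take the convex hull of the points that $\Gamma_\eta$ contains with probability at least $2/3$ over Step 3. By Markov's inequality, the miscoverage at most triples. Any two such points lie together in $\Gamma_\eta$ with probability at least $1/3$, so the mean width is at most $4\eta+3\,\mathbb E[\hat v_+-\hat v_-]$.

Next, suppose that both outcomes are observed for $m$ further independent units from $P$, as in an idealized twin study or an expensive exact simulation. Take $H=\{0,1/n,\dots,1\}$ and any $\beta\in[0,1]$. Choose $\gamma$ as in Corollary 4.2, with $\alpha/4$ in place of $\alpha$. On each paired unit compute the score $\max\{\hat v_--Y(1),\,Y(1)-\hat v_+,\,0\}$, following [11]. Let $\hat s$ be the $\lfloor\alpha(m+1)\rfloor$-th largest score.

**Corollary 4.3 (A few paired units replace assumption (3)).** *Let $\delta\le1/2$ and $m\ge12\log(1/\delta)/\alpha$. For every $P$, the interval $[\hat v_--\hat s,\hat v_++\hat s]$ satisfies (2). With probability at least $1-2\delta$, its mean width given all calibration data is at most*
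$$4\eta^\star+\frac4n+\frac{50\beta}\alpha+50\sqrt{\frac\Lambda{n\alpha}},\qquad\text{where }\ \eta^\star=\min\{\eta\ge0:\min_k\beta_k(\eta)\le\beta\}.$$

The number of paired units does not depend on $K$. The unpaired data bear the whole cost of searching the library.

Other objectives in the same algorithm produce a single synthetic label.

**Theorem 4.4 (Factor-two labels).** *There is a function $\hat g$, computed from $\mathcal D$, with the following property. For every $P$, with probability at least $1-\delta$, for all $\eta\in H$,*
$$\mathbb E_P\big(|\hat g-Y(1)|-2\eta\big)_+\le2\min_k\mathbb E_P\big(|g_k-Y(1)|-\eta\big)_++12\sqrt{\Lambda/n}.$$
*Here $\hat g$ and $g_k$ are evaluated at $(X,Y(0))$. The bound also holds on average over $\mathcal D$. For $H=\{0\}$, it reads*
$$\mathbb E_P|\hat g-Y(1)|\le2\min_k\mathbb E_P|g_k-Y(1)|+12\sqrt{\Lambda/n}.$$

Finally, consider a general counterfactual loss [12], of the kind used for policy evaluation in [2]. For this result only, the potential outcomes $Y_0,Y_1$ and the actions lie in arbitrary finite sets, and (1) is dropped. Let $\ell(z,y_0,y_1)\in[0,1]$, let $\mathcal M$ be a nonempty set of maps $\mathcal Y_0\to\mathcal A$, and let $c\ge1$. Say that the factor $c$ is *identified* if, for every pair of marginals $(\mu_0,\mu_1)$, some rule $h$ satisfies
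$$\mathbb E_\pi\ell(h,Y_0,Y_1)\le c\min_{g\in\mathcal M}\mathbb E_\pi\ell(g(Y_0),Y_0,Y_1)\quad\text{for every coupling }\pi\text{ of }(\mu_0,\mu_1).$$

**Theorem 4.5 (A factor is learnable exactly when it is identified).** *If $c$ is identified, then for any covariate space and any $g_1,\dots,g_K$ with $g_k(x,\cdot)\in\mathcal M$, there is a learner whose risk, for every $P$, is at most*
$$c\min_k\mathbb E_P\,\ell(g_k(X,Y_0),Y_0,Y_1)+6(1+c)\sqrt{\log(K^2/\delta)/n},$$
*with probability at least $1-\delta$ and on average.*

*If $c$ is not identified, there is $\varepsilon>0$ with the following property. With no covariates and library $\mathcal M$, for every $n$ and every learner, the expected risk under some $P$ exceeds $c$ times the best risk by at least $\varepsilon$.*

## 5 Optimality

In this section the propensity is constant. A procedure receives $n$ treated units and the exact law of $(X,Y(0))$, which amounts to unlimited controls.

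For a given library, consider all interval procedures that satisfy (2) for every $P$ obeying (3). Take the infimum over these procedures of the largest mean width under such $P$. Let $W^\star$ be the supremum of this value over covariate spaces and monotone libraries of size $K$.

**Theorem 5.1 (Minimax width).** *Let $\alpha\le1/16$, $K\ge\alpha^{-2}$ and $\eta,\beta\in[0,1]$. Then*
$$W^\star\ge\max\Big\{4\eta(1-2\alpha-4\eta),\ \ 2^{-9}\min\{1,\beta/\alpha\},\ \ 2^{-9}\min\big\{1,\sqrt{\log K/(n\alpha)}\big\}\Big\}.$$
*Consequently, up to universal constants,*
$$W^\star\asymp\min\Big\{1,\ \eta+\frac\beta\alpha+\sqrt{\frac{\log K}{n\alpha}}\Big\}.$$
*If the procedure also receives $m$ paired units, the lower bound $4\eta(1-2\alpha-4\eta-m/\lfloor\log_2K\rfloor)$ holds.*

When $\beta\le\alpha$, an oracle that knows the right generator needs width only $2\eta$. For small $\alpha$ and $\eta$, not knowing the generator therefore costs a factor approaching two, and no amount of unpaired data removes it.

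**Proposition 5.2.**

*(a) In Theorem 4.4 with $H=\{0\}$, no factor below two is possible with a remainder that vanishes as $n\to\infty$, even for $K=2$.*

*(b) For $K\ge256$ and every $n$, there is a monotone library on which every learner has expected absolute error at least $\frac3{256}\min\{1,\sqrt{\log K/n}\}$ under some $P$ for which one generator is exact.*

*(c) Without (1), mean width $1-2\alpha$ can be necessary for every $n$, even when $K=2$ and $\eta=\beta=0$.*

## 6 Conclusion and Future Work

The error of an abductive generator is not identifiable, yet for bounded scalar outcomes one can compete with the best member of a monotone library. APCI does so with finite-sample guarantees, and its width is minimax up to constants in the regime of Theorem 5.1. The width vanishes when the library contains the true map, which is impossible in general for intervals based on covariates alone.

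This work is theoretical, and the remainder constants have not been optimized. Open directions include faster implementations, unbounded outcomes, unknown propensity scores, and the sharp dependence on overlap.

## Appendix A: Further Related Work

**Counterfactuals from the factual outcome:** Monotone mechanisms identify the counterfactual as a conditional quantile map [13]. This map is estimated in [4, 14], and [15] studies it as a conservative summary. The finite-sample result of [4] treats models that are linear in their parameters, and it converts an excess loss into squared error under a density lower bound. Vacher and Vialard [5] select among transport maps from unpaired samples. Their factor is a ratio of smoothness to strong convexity, and their target is the optimal transport map. Bodik [16] builds intervals that use the factual outcome and a specified cross-world correlation. We are not aware of an earlier coverage inequality like (8), or of a minimax width under (3).

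**Rank windows and duality:** The quantile window in the proof of Theorem 4.1 has the form of the Doksum–Sievers band for the shift function [17]. Related windows appear in [18]. Here the window serves only to prove that a convex program is feasible, and it is never estimated. Ji, Lei and Spector [19] use Kantorovich duality for model-agnostic bounds on partially identified quantities.

**Aggregation:** Bousquet, Kane and Moran [6] obtained factor two in density estimation by finding a point that is about as close to each candidate as the truth is. Theorem 4.4 uses the same geometric idea. Sample-optimal multiplicative-weights algorithms for their problem appear in [7, 8]. There the risk is determined by the law of the data, whereas ours is not.

Choosing a decision together with loss estimates through a minimax argument follows exploration by optimization and its extensions [9, 20, 21]. The update in Step 2 is Prod [22], and (5) is in the spirit of defensive forecasting [23]. Lemma B.1 adapts these techniques to unpaired arms.

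## Appendix B: Proofs of the Guarantees

**Lemma B.1.** *Suppose that for every $x$ and all distributions $\mu_0$ on $\mathcal Y_0$ and $\mu_1$ on $\mathcal Y_1$, some element of $\mathcal C(x)$ satisfies $\mu_0(a_j)\le0$ and $\mu_1(b_j)\le0$ for all $j$. Then Step 1 is always feasible. Moreover, the quantities $F_j=\mathbb E_Pf_j(X,\hat h^X,Y_0,Y_1)$ satisfy*
$$\mathbb EF_j\le\frac{\log J}n,\qquad\Pr\Big(\max_jF_j>\frac{\log(J^2/\delta)}n\Big)\le\delta.$$

*Proof.* Fix $x$ and nonnegative weights $\lambda_j$. A distribution $\nu$ on the disjoint union $\mathcal Y_0\sqcup\mathcal Y_1$ can be written as $\theta\mu_0+(1-\theta)\mu_1$. The payoff
$$\sum_j\lambda_j\Big(\sum_{y_0}\nu(y_0)a_j(y_0)+\sum_{y_1}\nu(y_1)b_j(y_1)\Big)$$
is bilinear in $\nu$ and the element of $\mathcal C(x)$. By hypothesis, its minimum over $\mathcal C(x)$ is nonpositive for each $\nu$. By the minimax theorem, one element makes it nonpositive for all $\nu$. Taking point masses gives (5).

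The feasible set is compact and convex, so its element of least norm is unique. The set has closed graph as a function of the finite array $(\lambda_j,f_j(x,\cdot))_j$, so this element is measurable.

Since $|Z_{ij}|\le1/2$, the weights stay positive. By (5), their sum never increases. Hence
$$\prod_{i=1}^n(1+Z_{ij})=J\lambda_{n+1,j}\le J. \tag{11}$$
For $|a|,|b|\le1/4$, we have
$$\frac1{1+a+b}\le1-(a+b)+2(a+b)^2\le1-\kappa(a)-\kappa(b).$$
Let $F_{ij}=\mathbb E_Pf_j(X,h_i^X,Y_0,Y_1)$, which is determined by the rounds before $i$. The two units of round $i$ follow the two observable marginals of $P$. Therefore (4) gives
$$\mathbb E\Big[\frac1{1+Z_{ij}}\,\Big|\,\text{past}\Big]\le1-\mathbb E_P\big[\kappa(a_{ij}^X(Y_0))+\kappa(b_{ij}^X(Y_1))\big]\le1-F_{ij}\le e^{-F_{ij}}.$$
Thus $\prod_ie^{F_{ij}}/(1+Z_{ij})$ has mean at most one. Since $nF_j=\sum_iF_{ij}$, (11) yields $\mathbb Ee^{nF_j}\le J$. Jensen's inequality gives the first claim. Markov's inequality and a union bound give the second. ∎

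**Quantile notation.** Fix distributions $\mu_0,\mu_1$ on the grids of Sec. 4.1. Given $y_0$, draw $U$ uniformly from the possibly degenerate interval
$$R(y_0)=[\mu_0(y<y_0),\ \mu_0(y\le y_0)].$$
If $y_0\sim\mu_0$, then $U$ is uniform on $[0,1]$, and $y_0$ is almost surely a nondecreasing function of $U$.

Let $Q(p)=\min\{t\in\mathcal Y_1:\mu_1(y\le t)\ge p\}$ for $p\le1$, and let $Q(p)=1$ for $p>1$. Then $Q(p)=0$ for $p\le0$, and
$$\mu_1(y>Q(p))\le1-p\ \ \text{ for }p\le1,\qquad\mu_1(y<Q(p))\le p\ \ \text{ for }p\ge0. \tag{12}$$

**Proof of Theorem 4.1.** We verify the hypothesis of Lemma B.1. Fix $x,\mu_0,\mu_1$, and let $h$ be the rule
$$v_-=Q(U-\gamma),\qquad v_+=Q(U+\gamma).$$

*The width objective.* Let $w(y_0)=\mathbb E[v_+-v_-\mid y_0]\in[0,1]$. Then
$$\mu_0(w)=\int_0^1\big(Q(p+\gamma)-Q(p-\gamma)\big)\,dp=\int_{1-\gamma}^{1+\gamma}Q-\int_{-\gamma}^{\gamma}Q\le2\gamma.$$
Take $a=\frac\gamma8(w-\mu_0(w))$ and $b=0$. These bets are centered, $|a|\le\gamma/8$, and
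$$\kappa(a)\ge\frac\gamma8(w-2\gamma)-\frac{\gamma^2}{16}=\frac\gamma8\Big(w-\frac{5\gamma}2\Big).$$
This is (4) for the objective (7).

*The coverage objectives.* Fix $(k,\eta)$. Write $g=\tilde g_k(x,\cdot)$ and $\chi=\mathbf 1\{|y_1-g(y_0)|>\eta'\}$. First suppose that
$$Q(u-\gamma)-\eta'\le g(y_0)\le Q(u+\gamma)+\eta'\quad\text{for all }y_0\text{ and all }u\in R(y_0). \tag{13}$$
Then $\chi=0$ implies $y_1\in[v_--2\eta',v_++2\eta']$. Since $2/\gamma\ge1$, the objective (6) is nonpositive, and $a=b=0$ suffices.

Now suppose that (13) fails at some $(y_0^*,u)$. We claim that there are sets $A\subset\mathcal Y_0$ and $B\subset\mathcal Y_1$ with
$$\mu_0(A)-\mu_1(B)\ge\gamma,\qquad\mathbf 1_A(y_0)-\mathbf 1_B(y_1)\le\chi\ \text{ for all }y_0,y_1. \tag{14}$$

- Suppose $g(y_0^*)>t+\eta'$ with $t=Q(u+\gamma)$. Then $t<1$, so $u+\gamma\le1$. Take $A=\{g>t+\eta'\}$ and $B=\{y_1>t\}$. By monotonicity, $A$ contains every $y_0\ge y_0^*$, so $\mu_0(A)\ge1-u$. By (12), $\mu_1(B)\le1-u-\gamma$.
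- Suppose $g(y_0^*)<t-\eta'$ with $t=Q(u-\gamma)$. Then $t>0$, so $u-\gamma>0$. Take $A=\{g<t-\eta'\}$ and $B=\{y_1<t\}$. By monotonicity, $\mu_0(A)\ge u$. By (12), $\mu_1(B)\le u-\gamma$.

In both cases, $y_0\in A$ and $y_1\notin B$ together force $\chi=1$. This proves (14).

With $\tau=\gamma/16$, take the centered bets $a=\tau(\mu_0(A)-\mathbf 1_A)$ and $b=\tau(\mathbf 1_B-\mu_1(B))$. Both are bounded by $\tau$ in absolute value, so
$$\kappa(a)+\kappa(b)\ge\tau(\gamma-\chi)-8\tau^2=\frac{\gamma^2}{32}\Big(1-\frac2\gamma\chi\Big)\ge f_{k,\eta}.$$

*Conclusion.* By Lemma B.1, all objectives have $P$-mean at most $\Lambda/n$, both with probability $1-\delta$ and on average.

Rounding moves each value by at most $1/(2N)$. Hence $\chi=1$ implies $|Y(1)-g_k|>\eta$, and $Y(1)\notin\Gamma_\eta$ implies $Y_1\notin[v_--2\eta',v_++2\eta']$. The bound on (6) therefore gives (8).

The bound on (7) shows that $v_+-v_-$ has mean at most $5\gamma/2+8\Lambda/(n\gamma)$. Adding $5/N\le\gamma/2$ gives (9). ∎

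**Proof of Corollary 4.2.** If $\gamma\le1$, each term in (8) is at most $\alpha/2$. Also $8\Lambda/(n\gamma)\le\alpha\gamma/8$, so the mean width is at most $4\eta+25\gamma/8$. If $\gamma>1$, the coverage is one and the same width bound holds. Substituting (10) finishes the proof. ∎

**Proof of Corollary 4.3.** Draw the action in Step 3 independently for each unit. Given $\mathcal D$, the $m$ scores and the test score are i.i.d. Since $\hat s$ is the $\lceil(1-\alpha)(m+1)\rceil$-th smallest calibration score, exchangeability gives (2).

Choose $\eta\in H$ with $\eta^\star\le\eta\le\eta^\star+1/n$. We apply Theorem 4.1 and the preceding calculation at level $\alpha/4$. With probability at least $1-\delta$, a score exceeds $2\eta$ with conditional probability at most $\alpha/4$, and $\mathbb E[\hat v_+-\hat v_-\mid\mathcal D]\le25\gamma/8$.

The event $\hat s>2\eta$ requires at least $\lfloor\alpha(m+1)\rfloor\ge\alpha m/2$ such exceedances. By Chernoff's bound, its conditional probability is then at most $e^{-\alpha m/12}\le\delta$. Outside the two exceptional events, the mean width is at most $4\eta+25\gamma/8$. Since $\gamma=16\max\{\beta/\alpha,\sqrt{\Lambda/(n\alpha)}\}$, the claim follows. ∎

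**Lemma B.2.** *Let $r_1,\dots,r_J$ be objectives with values in an interval of length $D$ that contains zero. Suppose that for all $x,\mu_0,\mu_1$, some rule $h$ satisfies $\mathbb E_\pi r_j(x,h,Y_0,Y_1)\le0$ for all $j$ and all couplings $\pi$ of $(\mu_0,\mu_1)$. Then there is a learner with*
$$\mathbb E_P\,r_j(X,\hat h^X,Y_0,Y_1)\le D\sqrt{32\log(J^2/\delta)/n}\quad\text{for all } j,$$
*with probability at least $1-\delta$ and on average.*

*Proof.* Let $\tau=\sqrt{\log(J^2/\delta)/(8n)}$. If $\tau>1/4$, the bound exceeds $D$ and is trivial. Otherwise, use the objectives $f_j=\tau r_j/D-8\tau^2$.

Fix $x,\mu_0,\mu_1$ and the corresponding rule $h$. Write $r(y_0,y_1)=r_j(x,h,y_0,y_1)$. Linear programming duality gives functions $\phi,\psi$ such that $\phi(y_0)+\psi(y_1)\ge r(y_0,y_1)$ everywhere and $\mu_0(\phi)+\mu_1(\psi)\le0$.

Replace $\phi$ by $\max_{y_1}(r-\psi)$, and then replace $\psi$ by $\max_{y_0}(r-\phi)$. Both properties are preserved, and each function now has oscillation at most $D$. The bets
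$$a_j=\tau(\phi-\mu_0(\phi))/D,\qquad b_j=\tau(\psi-\mu_1(\psi))/D$$
are centered, are bounded by $\tau$ in absolute value, and satisfy $a_j+b_j\ge\tau r/D$. Hence (4) holds. Lemma B.1 bounds the mean of $r_j$ by $D\big(8\tau+\log(J^2/\delta)/(n\tau)\big)$, which equals the stated bound. ∎

**Proof of Theorem 4.4.** Discretize with $N=\lceil3\sqrt n\rceil$ and take $\mathcal A=\mathcal Y_1$. Let $\rho_\eta(t)=(|t|-\eta)_+$, and define
$$r_{k,\eta}=\rho_\eta(z-\tilde g_k(x,y_0))-\rho_\eta(y_1-\tilde g_k(x,y_0))\in[-1,1].$$
We use the rearrangement inequality [24]: if $\rho$ is convex and $V,V'$ are bounded variables with prescribed laws, then $\mathbb E\rho(V-V')$ is smallest when both are nondecreasing functions of one uniform variable.

Under the rule $z=Q(U)$, the pair $(z,\tilde g_k(x,Y_0))$ is coupled in this way. It has the same marginals as $(Y_1,\tilde g_k(x,Y_0))$ has under any coupling $\pi$. Lemma B.2 therefore applies with $D=2$.

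Let $\hat g$ be the mean action of $\hat h$. Jensen's inequality, together with a total rounding error of at most $3/(2N)$, gives
$$\mathbb E_P\rho_\eta(\hat g-g_k)\le\mathbb E_P\rho_\eta(Y(1)-g_k)+2\sqrt{32\Lambda/n}+\frac1{2\sqrt n}.$$
Since $\Lambda>1$, the remainder is at most $12\sqrt{\Lambda/n}$. The theorem follows from
$$\rho_{2\eta}(\hat g-Y(1))\le\rho_\eta(\hat g-g_k)+\rho_\eta(g_k-Y(1)).\qquad∎$$

**Proof of Theorem 4.5.** If $c$ is identified, apply Lemma B.2 to $r_k=\ell(z,y_0,y_1)-c\,\ell(g_k(x,y_0),y_0,y_1)$, with $D=1+c$.

Otherwise, there are marginals for which $\max_{\pi,g}\mathbb E_\pi[\ell(h,Y_0,Y_1)-c\,\ell(g(Y_0),Y_0,Y_1)]$ is positive for every rule $h$. This is a continuous function on a compact set of rules, so its minimum $\varepsilon$ is positive. All couplings of these marginals give the same law of $\mathcal D$. The expected risk of a learner is thus the risk of one fixed rule, namely its output averaged over $\mathcal D$. The claim follows. ∎

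## Appendix C: Proofs of the Lower Bounds

Libraries with fewer than $K$ members are padded by repetition. We write $\operatorname{clip}$ for projection onto $[0,1]$.

### C.1 The term $4\eta$

We may assume $0<\eta<1/4$, since the bound is trivial otherwise. Put $d=\lfloor\log_2K\rfloor$ and $L=\lfloor1/(2\eta)\rfloor$. Let $X$ be uniform on $\{1,\dots,d\}$. Let $Y(0)=2\eta V$, where $V$ is independent of $X$ and uniform on $\{0,\dots,L\}$.

For $s\in\{0,1\}$, let $\pi_s$ be the permutation that swaps $i$ and $i+1$ whenever $0\le i<L$ and $i\equiv s\pmod2$, and that fixes any remaining point. For $\sigma\in\{0,1\}^d$, define a law $P_\sigma$ and a generator $g_\sigma$ by
$$Y(1)=2\eta\,\pi_{\sigma_X}(V),\qquad g_\sigma(x,2\eta i)=\eta\,(i+\pi_{\sigma_x}(i)).$$
The generator is nondecreasing in $i$ and extends to a monotone step function. Under $P_\sigma$, its error is at most $\eta$. The outcome $Y(1)$ is uniform on the grid given $X$, so the law of the unpaired data does not depend on $\sigma$.

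Draw $\sigma$ uniformly. Let $G$ be the event that the test unit has $0<V<L$ and that no paired unit shares its covariate. Then $\Pr(G)\ge1-4\eta-m/d$.

On $G$, the bit $\sigma_X$ is uniform given everything observed. So $Y(1)$ equals each of $Y(0)\pm2\eta$ with probability $1/2$, and an interval shorter than $4\eta$ misses with probability at least $1/2$. Validity forces $\Pr(G,\,|\Gamma|<4\eta)\le2\alpha$. Hence, under some $P_\sigma$,
$$\mathbb E|\Gamma|\ge4\eta(1-2\alpha-4\eta-m/d).$$

### C.2 A common reduction

Let $B=\lfloor1/(16\alpha)\rfloor$, so that $B\ge1/(32\alpha)$. Divide the covariate space into $B$ equally likely blocks. Let $Y(0)$ be uniform on $[0,1]$ and independent of $X$, and put $I=[3/8,5/8]$. All laws below share this marginal of $(X,Y(0))$.

**Lemma C.1.** *Let $P_0$ be a law with $Y(1)=g_0(Y(0))$. Suppose each block $b$ has a finite family of alternative laws such that:*

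1. *under each alternative, $|Y(1)-g_0(Y(0))|=\Delta$ whenever $X$ is in block $b$ and $Y(0)\in I$;*
2. *the law of the data, averaged over the family, is within total variation $1/4$ of its law under $P_0$.*

*Then any procedure that satisfies (2) under all these laws has mean width at least $\Delta/16$ under $P_0$.*

*Proof.* Let $E_b$ be the event that $X$ is in block $b$, $Y(0)\in I$, $g_0(Y(0))\in\Gamma$ and $|\Gamma|<\Delta$. Under each alternative for block $b$, this event forces a miss, so it has probability at most $\alpha$.

The test pair $(X,Y(0))$ is independent of the data. Conditioning on it and using the total variation bound gives
$$\Pr\nolimits_0(E_b)\le\alpha+\frac14\cdot\frac1{4B}.$$
Thus $\sum_b\Pr_0(E_b)\le1/8$. Since $\Pr_0(Y(0)\in I)=1/4$ and $\Pr_0(g_0(Y(0))\notin\Gamma)\le\alpha$, we obtain
$$\Pr\nolimits_0(|\Gamma|\ge\Delta)\ge\frac14-\alpha-\frac18\ge\frac1{16}.\qquad∎$$

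### C.3 The term $\beta/\alpha$

Let $\Delta=\min\{B\beta,1/8\}$ and $g_0(y)=\operatorname{clip}(y)$. Write $\mathbf 1_b$ for the indicator of block $b$. For each block, use one generator and one alternative law:
$$g_b(x,y)=\operatorname{clip}\big(y+\Delta\mathbf 1_b(x)\big),\qquad Y(1)=\big(Y(0)+\Delta\mathbf 1_b(X)\big)\bmod1.$$
The library has $B+1\le K$ members. Under the alternative, $Y(1)\ne g_b$ with probability $\Delta/B\le\beta$, so (3) holds. Moreover $Y(1)$ is uniform given $X$, so the data have the same law as under $P_0$. Lemma C.1 gives mean width at least
$$\Delta/16\ge2^{-9}\min\{1,\beta/\alpha\}.$$

### C.4 The term $\sqrt{\log K/(n\alpha)}$

Let $M$ be the largest power of two with $BM+1\le K$. Then
$$M>\frac{K-1}{2B}\ge4\alpha K\ge4\sqrt K.$$
Split each block into $M$ equally likely cells. For $i=1,\dots,M$, let $s_{b,i}(x)$ vanish outside block $b$. On the cells of block $b$, let it follow row $i$ of an $M\times M$ Hadamard matrix. Define
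$$\theta=\min\Big\{\frac18,\sqrt{\frac{B\log K}{16n}}\Big\},\qquad g_0(y)=\operatorname{clip}(2y-\tfrac12),\qquad g_{b,i}(x,y)=g_0\big(y+\theta s_{b,i}(x)\big).$$
Under alternative $(b,i)$, let $Y(1)=g_{b,i}(X,Y(0))$. Every law has an exact generator, so (3) holds. Condition 1 of Lemma C.1 holds with $\Delta=2\theta$.

Given $X=x$, the outcome $Y(1)$ has density $1/2$ on $(0,1)$. It has mass $\frac14-\theta s_{b,i}(x)$ at $0$ and mass $\frac14+\theta s_{b,i}(x)$ at $1$. The likelihood ratio of one treated unit with respect to $P_0$ is therefore
$$\xi_i=1+4\theta s_{b,i}(x)\big(\mathbf 1\{y=1\}-\mathbf 1\{y=0\}\big).$$
By orthogonality of the rows, $\mathbb E_0[\xi_i\xi_{i'}]=1+(8\theta^2/B)\mathbf 1\{i=i'\}$. The chi-square divergence of the averaged $n$-sample law from the null is thus
$$\frac{(1+8\theta^2/B)^n-1}{M}\le\frac{\sqrt K}M\le\frac14.$$
Total variation is at most half the square root of this divergence, so condition 2 holds. Lemma C.1 gives mean width at least
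$$\frac\theta8\ge\frac1{64}\min\Big\{1,\sqrt{\frac{\log K}{8n\alpha}}\Big\}\ge2^{-9}\min\Big\{1,\sqrt{\frac{\log K}{n\alpha}}\Big\}.$$

### C.5 Completing the proofs

**Proof of Theorem 5.1.** The three lower bounds and the statement about paired units were proved in C.1, C.3 and C.4. For $\eta\le1/8$, the first bound is at least $3\eta/2$. Since $W^\star$ is nondecreasing in $\eta$, it is at least a constant multiple of $\min\{1,\eta\}$. The maximum of three terms is at least their average, which gives the lower bound on the order.

For the upper bound, use either $[0,1]$ or the averaged form of Corollary 4.2 with $\delta=1/2$. In the latter case $\Lambda\le3\log K$, because $K\ge256$. ∎

**Proof of Proposition 5.2.** (a) Use C.1 with $d=1$ and $m=0$. On $G$, any label has conditional mean error at least $2\eta$. For every $n$, its error under some $P_\sigma$ is therefore at least $2\eta(1-4\eta)$, while the best generator has error at most $\eta$. A small enough $\eta$ rules out any given factor below two.

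(b) Use C.4 with $\alpha=1/16$, so that $B=1$. Let $E=\{Y(0)\in I,\ |\hat g-g_0|<\theta\}$. The error under $P_0$ is at least $\theta(1/4-\Pr_0(E))$. The average error under the alternatives is at least $\theta(\Pr_0(E)-1/16)$. One of these is at least $3\theta/32$, and $\theta\ge\frac18\min\{1,\sqrt{\log K/n}\}$.

(c) Let $Y(0)$ be a fair bit, with generators $y$ and $1-y$ on $\{0,1\}$. Let $Y(1)$ be given by one of the two, chosen at random. Both choices give the same law of the data. An interval shorter than one therefore misses with conditional probability at least $1/2$, so validity forces $\Pr(|\Gamma|<1)\le2\alpha$. ∎
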